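# Oblivious Network Design with Ratio O(β log n) in β-Decomposable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every source-sink pair in an undirected $n$-vertex network must fix one path in advance. Afterwards the demands are revealed, together with a monotone sub-additive load function common to all edges. Each edge then pays its length times its load. Gupta, Hajiaghayi and Räcke gave paths whose total cost is always within $O(\log^2 n)$ of the optimum.

We replace one of the two logarithms by the padding parameter $\beta$ of the network, which is never more than $O(\log n)$. We construct a distribution over single-path routings with two properties.

- Every routing in its support is $O(\beta\log n)$-competitive, simultaneously for all demands and all such load functions. For $K_r$-minor-free graphs this gives $O(\log r\cdot\log n)$, where earlier bounds linear in $\log n$ were polynomial in $r$. For doubling dimension $\dim$ it gives $O(\dim\cdot\log n)$.
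- On any instance fixed in advance, the ratio is $O(\log n+\beta\log(1/\delta))$ with probability $1-\delta$.

On general graphs the worst-case bound remains $O(\log^2 n)$. It now comes together with the optimal expected ratio $O(\log n)$ and an exponential tail.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and edge lengths $w_e$, and let $(s_1,t_1),\dots,(s_k,t_k)$ be pairs of vertices, called *commodities*. A routing that sends $f_j(e)$ units of commodity $j$ over edge $e$ has total cost

$$\mathrm{cost}(f)=\sum_{e\in E} w_e\,\ell\big(f_1(e),\dots,f_k(e)\big), \tag{1.1}$$

where the *load function* $\ell$ is monotone and sub-additive. Steiner forest is the case in which $\ell$ indicates whether an edge is used. Uniform buy-at-bulk is the case in which $\ell$ is a concave function of the total flow.

An *oblivious* algorithm selects the route of each commodity without knowing the demands or $\ell$. Gupta, Hajiaghayi and Räcke [12] introduced this problem. Their main theorem gives one path per commodity with competitive ratio $O(\log^2 n)$. They route in $O(\log n)$ trees, each of which loses a factor $O(\log n)$. The first logarithm comes from a union bound over vertex pairs, and the second from a union bound over distance scales.

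Better bounds are known for special networks, but they deteriorate quickly as the class grows. For example, the ratio $O(r^6\log n)$ for $K_r$-minor-free graphs [11] improves on the general bound only for $r=o(\log^{1/6}n)$. This paper proves one bound that contains the general theorem and improves these special cases.

### 1.1 Our Results.

A graph is *$\beta$-decomposable* if, for every $\Delta$, it has a random partition into clusters of diameter at most $\Delta$ in which each ball of radius $\Delta/\beta$ stays whole with probability at least $1/2$ (Definition 2.1). Every graph is $O(\log n)$-decomposable. Below, OBL and OPT denote the oblivious and the optimal value of (1.1).

**Theorem 1.1.** *Let $G$ be a connected, undirected, $\beta$-decomposable graph on $n$ vertices with arbitrary positive edge lengths. There is a distribution over oblivious routing schemes, each using a single path per commodity, with the following properties.*

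1. *Every scheme in the support satisfies*
$$\mathrm{OBL}(\ell,D)\le O(\beta\log n)\cdot \mathrm{OPT}(\ell,D)$$
*for all monotone sub-additive load functions $\ell$ and all demand vectors $D$.*
2. *For each such $\ell$ and $D$ fixed in advance, and each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{OBL}(\ell,D)\le O\big(\log n+\beta\log(1/\delta)\big)\cdot \mathrm{OPT}(\ell,D).$$
*Moreover, $\mathbf E[\mathrm{OBL}(\ell,D)]\le O(\log n)\cdot\mathrm{OPT}(\ell,D)$.*

*Given $\beta$ and a polynomial-time sampler for the partitions, a scheme can be drawn in expected polynomial time.*

Part 1 contains Theorem 1.1 of [12] and improves it whenever $\beta=o(\log n)$. Part 2 adds a further guarantee on every graph. We do not lower the worst-case bound for graphs with $\beta=\Theta(\log n)$.

**Corollary 1.2.** *For the cost (1.1) with monotone sub-additive load functions, there are single-path oblivious routings with competitive ratio*

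- *$O(\log r\cdot\log n)$ in $K_r$-minor-free graphs, and hence in graphs of treewidth or genus at most $r$ (for $r\ge2$);*
- *$O(\dim\cdot\log n)$ in graphs whose metric has doubling dimension at most $\dim$ (for $\dim\ge1$).*

The first bound improves the dependence on $r$ in [11] exponentially. It is $o(\log^2n)$ for all $r=n^{o(1)}$.

**The method.** We sample the partitions at different scales independently, so the numbers of samples that a vertex needs at the different scales are independent too. Each number is typically constant, and a sum of $O(\log n)$ of them is $O(\log n)$ with high probability. The two union bounds then add instead of multiplying.

Giving up trees creates two difficulties. First, a route must pass from a partition at one scale to an unrelated partition at the next. Allowing every such transition would square the number of partitions in the cost, so we allow only transitions along a sparse expander.

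Second, we charge a piece of a route to the optimum through a cut that separates all the pairs using that piece. The two endpoints of a pair may need very different numbers of samples, and neither can afford the other's requirement. We show that at each scale they can either work in the same group of samples, or be separated by a function that measures how many samples they need.

#### 1.1.1 A Note on the Two Guarantees.

In Part 1 the random choices serve only to find the paths. The adversary may inspect all the paths before choosing $\ell$ and $D$, as in [12]. In Part 2 the instance is independent of the sample, as in algorithms that route on one random tree [2, 3, 9]. Those algorithms achieve expected ratio $O(\log n)$. Their analysis cannot give Part 1 or the exponential tail, because every dominating tree stretches some edge of the $n$-cycle by $\Omega(n)$ [18].

### 1.2 Related Work.

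Besides the general bound, [12] states a ratio of $2^{O(\dim)}\log n$ for doubling metrics. For concave functions of the total flow, Srinivasagopalan, Busch and Iyengar [20] obtained $O(\log n)$ in planar graphs by a reduction to sparse covers. Filtser [11] used this reduction to obtain $O(r^6\log n)$ in $K_r$-minor-free graphs. Feldmann and Filtser [10] obtained a bound polynomial in the highway dimension. The reduction loses a polynomial in the padding and the overlap of the cover. Theorem 1.1 needs no bound on overlap and is linear in the padding parameter.

A lower bound of $\Omega(\log n)$ follows from online Steiner tree [14], already in planar graphs. Thus Part 1 is tight for constant $\beta$. The same lower bound holds for the expected ratio of randomized schemes in general graphs [4].

The universal Steiner tree problem [15, 5] has a single sink and requires the paths to form one tree. For load functions that are norms, fractional routings achieve ratio $O(\log n)$ [12, 8].

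**Tools.** We use the partition of Calinescu, Karloff and Rabani [6], as analyzed in [9, 17]. Distance to a cluster boundary was used as a Lipschitz function by Rao [19]. Contracting short edges to remove the aspect ratio is standard (see [3, 17]). Expanders were used to keep long paths alive under deletions by Alon and Chung [1]. Our cut inequality (Lemma 2.6) is the charging argument of [12], written for functions.

The form of the result is analogous to measured descent [16], which improves the distortion $O(\log n)$ of Euclidean embeddings to $O(\sqrt{\beta\log n})$.

### 1.3 Basic Definitions.

The graph $G$ is simple and connected, and $n\ge2$. We write $d$ for its shortest-path metric and $B(v,\Delta)$ for a closed ball. All diameters are measured in $d$, and $\log$ has base 2. We scale the lengths so that the smallest is 2, and put $m=\lceil\log\operatorname{diam}(G)\rceil$. The integers $0,\dots,m$ are called *levels*.

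A load function is a map $\ell:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$ that is nondecreasing in each coordinate and satisfies $\ell(x+y)\le\ell(x)+\ell(y)$. We assume $\ell(0)=0$. Resetting $\ell(0)$ to zero preserves both properties, and every routing pays at least $\ell(0)\sum_e w_e$, so this assumption costs at most an additive 1 in the ratio.

A flow $f$ is *feasible* for $D\in\mathbb R^k_{\ge0}$ if it sends $D_j$ units between $s_j$ and $t_j$ for every $j$; we assume $s_j\ne t_j$. Write $f(e)=(f_1(e),\dots,f_k(e))$. Then $\mathrm{OPT}(\ell,D)$ is the infimum of (1.1) over all feasible flows, including fractional ones. For a set $I$ of commodities, $D|_I$ agrees with $D$ on $I$ and is zero elsewhere.

For $\psi:V\to\mathbb R$ and $e=\{x,y\}$, let $\nabla_e\psi=|\psi(x)-\psi(y)|$. For $z\in\mathbb R$, let $\langle z\rangle=\min\{1,\max\{0,z\}\}$.

## 2 Minimizing Total Load in Decomposable Networks

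We prove a statement about individual edges, from which both parts of Theorem 1.1 follow.

**Theorem 2.1.** *There is an absolute constant $c$ such that every $\beta$-decomposable graph has a random single-path routing scheme, together with random charges $\Lambda_e\ge0$, with the following properties.*

- *In every outcome, for every load function $\ell$, demand vector $D$ and feasible flow $f$,*
$$\mathrm{OBL}(\ell,D)\le\sum_{e\in E}\Lambda_e\,w_e\,\ell(f(e)). \tag{2.1}$$
- *For every edge $e$,*
$$\mathbf E\exp\left(\frac{\Lambda_e-c\log n}{c\beta}\right)\le1. \tag{2.2}$$

### 2.1 Definitions and Preliminaries.

#### 2.1.1 Padded Partitions.

A partition $P$ of $V$ is *$\Delta$-bounded* if each of its clusters has diameter at most $\Delta$. The cluster containing $v$ is denoted $P(v)$.

**Definition 2.1 (Decomposability).** For $\beta\ge1$, the graph is *$\beta$-decomposable* if, for every $\Delta>0$, there is a distribution over $\Delta$-bounded partitions such that
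$$\Pr[B(v,\Delta/\beta)\subseteq P(v)]\ge1/2\qquad\text{for all }v\in V.$$

The proof of Theorem 2.1 uses one earlier result on partitions. It concerns the distribution of [6], which can be sampled in polynomial time.

**Lemma 2.1** (Mendel and Naor [17, Lemma 3.1]). *For every finite metric and every $\Delta>0$, there is a distribution over $\Delta$-bounded partitions such that, for all $v$ and all $0<t\le\Delta/8$,*
$$\Pr[B(v,t)\subseteq P(v)]\ge\left(\frac{|B(v,\Delta/8)|}{|B(v,\Delta)|}\right)^{16t/\Delta}.$$

In particular, every graph is $16(1+\log n)$-decomposable, so we may assume $\beta\le16(1+\log n)$. Define
$$g_i(v)=\log\frac{|B(v,2^i)|}{|B(v,2^{i-3})|},\qquad \rho_i(v)=\min\{\beta,\;16(1+g_i(v))\}.$$
By telescoping, $\sum_i g_i(v)\le3\log n$.

Let $\mathcal D_i$ be the equal mixture of the distributions in Definition 2.1 and Lemma 2.1, both taken with $\Delta=2^i$. For each $v$, one of the two keeps $B(v,2^i/\rho_i(v))$ whole with probability at least $1/2$. Hence
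$$\Pr_{P\sim\mathcal D_i}\big[B(v,2^i/\rho_i(v))\subseteq P(v)\big]\ge1/4. \tag{2.3}$$

#### 2.1.2 Soft Partitions.

**Definition 2.2 (Soft partition).** A *soft partition* is a partition $P$ together with a function $u:V\to[0,1]$. For $C\in P$, let $u_C$ equal $u$ on $C$ and zero elsewhere. The *variation* across an edge $e$ is
$$\partial_e(P,u)=\sum_{C\in P}\nabla_eu_C.$$

For $e=\{x,y\}$, the variation equals $|u(x)-u(y)|$ if $P(x)=P(y)$, and $u(x)+u(y)$ otherwise. In both cases $\nabla_eu\le\partial_e(P,u)\le2$.

**Lemma 2.2.** *There are distributions $\mathcal S_0,\dots,\mathcal S_m$ over soft partitions, and nonrandom numbers $\gamma_i(e)\ge0$, such that the following hold for $(P,u)\sim\mathcal S_i$.*

1. *$P$ is $2^i$-bounded. If $i=0$, it consists of singletons. If $i=m$, then $P=\{V\}$ and $u\equiv1$.*
2. *$\Pr[u(v)=1]\ge1/4$ for every vertex $v$.*
3. *$\partial_e(P,u)\le 2^{-i}\gamma_i(e)\,w_e$ for every edge $e$, in every outcome.*
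4. *$\gamma_i(e)\le4\beta$ and $\sum_i\gamma_i(e)=O(\log n)$ for every edge $e$.*

*Proof.* For $i=m$, use the stated soft partition and set $\gamma_m(e)=0$.

Let $i<m$, and put $\tau_i=2^i/(2n\beta)$. Let $d_i$ be the shortest-path pseudometric obtained by resetting every length $w_e\le\tau_i$ to zero. A simple path has fewer than $n$ edges, so
$$d-2^i/(2\beta)\le d_i\le d.$$
Draw $P\sim\mathcal D_i$. This gives item 1, since distinct vertices are at distance at least 2. Define
$$\mathrm{dep}(v)=\min\{2^i,\;d_i(v,V\setminus P(v))\},\qquad R(v)=\max_{z\in V}\left\{\frac{2^i}{2\rho_i(z)}-d_i(v,z)\right\},$$
where the distance to the empty set is infinite.

If $P(x)\neq P(y)$, then $\mathrm{dep}(x)$ and $\mathrm{dep}(y)$ are both at most $d_i(x,y)$. Together with the triangle inequality inside clusters, this shows that $\mathrm{dep}$ is 1-Lipschitz for $d_i$. The function $R$ is nonrandom and 1-Lipschitz for $d_i$, and $R(v)\ge2^i/(2\rho_i(v))$. Set
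$$u(v)=\min\{1,\;\mathrm{dep}(v)/R(v)\}.$$

For item 2, let $z$ attain the maximum defining $R(v)$. By (2.3), with probability at least $1/4$,
$$d_i(z,V\setminus P(z))\ge\frac{2^i}{\rho_i(z)}-\frac{2^i}{2\beta}\ge\frac{2^i}{2\rho_i(z)}.$$
On this event, $\mathrm{dep}(v)\ge\mathrm{dep}(z)-d_i(v,z)\ge R(v)$, so $u(v)=1$.

For item 3, let $e=\{x,y\}$, $\rho=\max\{\rho_i(x),\rho_i(y)\}$ and $R_0=2^i/(2\rho)$. If $P(x)\ne P(y)$, the variation is at most $2d_i(x,y)/R_0$. The same bound holds if $P(x)=P(y)$, because $(p,R)\mapsto\min\{1,p/R\}$ is $(1/R_0)$-Lipschitz in each variable for $p\ge0$ and $R\ge R_0$. The variation is also at most 2. So item 3 holds with
$$\gamma_i(e)=\begin{cases}0,& w_e\le\tau_i,\\ \min\{4\rho,\;2^{i+1}/w_e\},& w_e>\tau_i.\end{cases}$$

Clearly $\gamma_i(e)\le4\beta$. The levels with $2^i\le w_e$ contribute at most 4 to $\sum_i\gamma_i(e)$. Every other nonzero term has $w_e<2^i<2n\beta w_e$. There are $O(\log n)$ such levels, and each contributes at most $64(1+g_i(x)+g_i(y))$. Their total is $O(\log n)$. □

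### 2.2 The Linked Blocks.

Let $A$ be the least integer with $4^A\ge32\ln(2n)$. For each level $i$ and each *height* $a\in\{0,\dots,A\}$, create a *block* $\mathcal B_{i,a}$ of $4^a$ *slots*. Each slot $q$ holds an independent sample $(P^q,u^q)$ from $\mathcal S_i$. The *density* of a subset of a block is the fraction of the block's slots that it contains.

Let $h_{i,a}(v)$ be the $\lceil4^a/8\rceil$-th largest of the values $u^q(v)$, $q\in\mathcal B_{i,a}$. The block is *bad for $v$* if $h_{i,a}(v)<1$. Equivalently, the slots with $u^q(v)=1$ have density less than $1/8$. By Lemma 2.2(2) and Hoeffding's inequality,
$$\Pr[\mathcal B_{i,a}\text{ is bad for }v]\le e^{-4^a/32}. \tag{2.4}$$

A block of height $A$ is therefore bad for some vertex with probability at most $1/2$. Resample each block of height $A$ until it is bad for no vertex. The blocks remain independent, and (2.4) still holds.

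Next define
$$H_{i,a}(v)=\min\big\{h_{j,b}(v):\ 0\le j\le m,\ \ a+|i-j|\le b\le A\big\},$$
and use the convention $H_{i,-1}\equiv0$. Then $H_{i,a}\le h_{i,a}$ and $H_{i,A}\equiv1$. Inclusion of the index sets gives
$$H_{i',a+1}\ge H_{i,a}\qquad\text{whenever }|i-i'|\le1\text{ and }a<A. \tag{2.5}$$

We connect blocks on consecutive levels by sparse bipartite graphs.

**Lemma 2.3.** *If $1\le N'\le4N$, there is a bipartite graph with sides of sizes $N$ and $N'$, and at most $2880N$ edges, in which any two sets of density at least $1/24$ on opposite sides are joined by an edge.*

*Proof.* Choose $5\cdot24^2N=2880N$ pairs independently and uniformly. A fixed pair of sets receives no edge with probability at most $e^{-5N}$. There are at most $2^{5N}$ pairs of sets, and $(2/e)^{5N}<1/2$. □

For $i<m$ and $|a-b|\le1$, place such a graph between $\mathcal B_{i,a}$ and $\mathcal B_{i+1,b}$. Its edges are called *links* and are directed toward level $i+1$. In total, $O(4^a)$ links leave $\mathcal B_{i,a}$.

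Fix an ordering of $V$, and let the *center* of a cluster be its first vertex. A *segment* is a tuple $\sigma=(q,q',C,C')$, where $(q,q')$ is a link, $C\in P^q$, $C'\in P^{q'}$ and $C\cap C'\neq\emptyset$. Its level $i(\sigma)$ is the level of $q$. To $\sigma$ we assign a fixed shortest path between the centers of $C$ and $C'$. Since the clusters intersect, this path has length at most $3\cdot2^{i(\sigma)}$.

### 2.3 The Routing Algorithm.

Fix a commodity $\{s,t\}$. For $v\in\{s,t\}$, let $\bar v$ be the other endpoint. All notions in this subsection depend on the commodity.

**Choosing the blocks.** Let $a_i(v)$ be the least $a\ge0$ such that
$$H_{i,a}(v)\ge\tfrac14\qquad\text{and}\qquad\max\{H_{i,a}(s),H_{i,a}(t)\}\ge\tfrac12. \tag{2.6}$$
The height $A$ always qualifies. We call $\mathcal B_{i,a_i(v)}$ the *block of $v$* at level $i$.

**Lemma 2.4.** *We have $|a_i(v)-a_{i+1}(v)|\le1$ for $i<m$. Moreover, for $a=a_i(v)$:*

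1. *$H_{i,a-1}(v)<1/2$.*
2. *If $a<a_i(\bar v)$, then $H_{i,a}(v)\ge1/2$ and $H_{i,a}(\bar v)<1/4$.*
3. *If $a>a_i(\bar v)$, then $H_{i,a-1}(v)<1/4$ and $H_{i,a-1}(\bar v)\ge1/2$.*

*Proof.* By (2.5), if a height $a<A$ satisfies (2.6) at one level, then $a+1$ satisfies it at the adjacent levels. This proves the first assertion.

Item 1 holds by convention for $a=0$. For $a\ge1$, its failure would make $a-1$ satisfy (2.6).

In item 2, the second condition of (2.6) holds at height $a$. So $\bar v$ must fail the first condition there, and the maximum is attained by $v$.

In item 3, the second condition holds at height $a_i(\bar v)$, and hence at height $a-1$ by (2.5). So $v$ must fail the first condition there, and the maximum is attained by $\bar v$. □

**Choosing the slots.** A slot $q$ in the level-$i$ block of $v$ is *passable for $v$* if

- $u^q(v)\ge1/4$, and
- in case $a_i(s)=a_i(t)$, also $u^q_C(\bar v)<1/8$, where $C=P^q(v)$.

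Every slot in the level-0 block of $v$ is *reachable for $v$*. A slot in the level-$(i+1)$ block of $v$ is reachable for $v$ if it is linked to a level-$i$ slot that is both reachable and passable for $v$.

A *meeting* is a pair of slots $q_s,q_t$ on the same level, possibly equal, such that

- $q_v$ is reachable for $v$ and $u^{q_v}(v)\ge1/8$, for both $v\in\{s,t\}$;
- $P^{q_s}(s)=P^{q_t}(t)$ as sets of vertices.

**Lemma 2.5.** *Every commodity has a meeting.*

*Proof.* Suppose there is none. We prove by induction on $i$ that, for both endpoints $v$, the unreachable slots have density less than $1/24$ in the level-$i$ block of $v$. This is clear for $i=0$.

Assume the claim at a level $i<m$. Let $Q$ consist of the slots $q$ in the block of $v$ with $u^q(v)\ge1/4$. Since $h_{i,a_i(v)}(v)\ge H_{i,a_i(v)}(v)\ge1/4$, the set $Q$ has density at least $1/8$.

If $a_i(s)\ne a_i(t)$, all slots of $Q$ are passable. The reachable ones have density at least $1/8-1/24$.

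If $a_i(s)=a_i(t)$, the slots of $Q$ that are reachable for both endpoints have density at least $1/8-2/24=1/24$. Let $q$ be one of them, and let $C=P^q(v)$. If $u^q_C(\bar v)\ge1/8$, then $\bar v\in C$ and $(q,q)$ is a meeting. So $u^q_C(\bar v)<1/8$, and $q$ is passable for $v$.

In either case, the slots that are reachable and passable for $v$ have density at least $1/24$. By Lemma 2.4, a graph from Lemma 2.3 joins this block to the next block of $v$. The unreachable slots of the next block have no link to those slots, so their density is less than $1/24$. This completes the induction.

Both endpoints therefore have reachable slots at level $m$. There every partition is $\{V\}$ and every $u^q$ is identically 1. These slots form a meeting, a contradiction. □

**The route.** Choose any meeting. For each endpoint $v$, trace reachability backward to get linked slots $q_0,q_1,\dots,q_p=q_v$ in the blocks of $v$, with $q_0,\dots,q_{p-1}$ passable for $v$. We say that $v$ *uses* the segments
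$$\big(q_i,\;q_{i+1},\;P^{q_i}(v),\;P^{q_{i+1}}(v)\big),\qquad 0\le i<p.$$
Since $P^{q_0}(v)=\{v\}$, their paths form a walk from $v$ to the center of the meeting cluster. Join the walks of $s$ and $t$, and erase loops. The resulting simple path is the route of the commodity. It depends on neither $\ell$ nor $D$.

### 2.4 Analysis of the Routing.

We first bound the oblivious cost segment by segment. For a segment $\sigma$ of level $i$ and a *type* $\kappa\in\{=,<,>\}$, let $I_{\sigma,\kappa}$ be the set of commodities with an endpoint $v$ that uses $\sigma$ and satisfies $a_i(v)\mathrel{\kappa}a_i(\bar v)$.

The oblivious flow vector on an edge is coordinatewise at most the sum of $D|_{I_{\sigma,\kappa}}$ over all types and all segments whose path contains the edge. Monotonicity and sub-additivity give
$$\mathrm{OBL}(\ell,D)\le\sum_{\sigma,\kappa}3\cdot2^{i(\sigma)}\,\ell(D|_{I_{\sigma,\kappa}}). \tag{2.7}$$

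Each term is compared with a feasible flow by the following inequality.

**Lemma 2.6.** *Let $\psi:V\to[0,1]$, and suppose that every commodity in $I$ has one endpoint with $\psi=1$ and the other with $\psi=0$. Then every flow $f$ feasible for $D$ satisfies*
$$\ell(D|_I)\le\sum_e(\nabla_e\psi)\,\ell(f(e)).$$

*Proof.* For $z\in(0,1)$, let $F_z$ be the set of edges with exactly one endpoint in $\{\psi>z\}$. This cut separates every commodity in $I$, so $D|_I\le\sum_{e\in F_z}f(e)$ coordinatewise. Hence $\ell(D|_I)\le\sum_{e\in F_z}\ell(f(e))$. Integrate over $z$. □

For a segment $\sigma=(q,q',C,C')$ with $q\in\mathcal B_{i,a}$, define the following functions on $V$:
$$
\begin{aligned}
\chi_\sigma&=\min\big\{\langle8u^q_C-1\rangle,\ \langle8u^{q'}_{C'}\rangle\big\},\\
\phi^{=}_{i,a}&=\langle2-2H_{i,a-1}\rangle,\\
\phi^{<}_{i,a}&=\min\big\{\langle2-2H_{i,a-1}\rangle,\ \langle4H_{i,a}-1\rangle\big\},\\
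\phi^{>}_{i,a}&=\langle2-4H_{i,a-1}\rangle,\\
\psi_{\sigma,\kappa}&=\chi_\sigma\cdot\phi^\kappa_{i,a}.
\end{aligned}
$$

**Lemma 2.7.** *If an endpoint $v$ uses $\sigma$ with type $\kappa$, then $\psi_{\sigma,\kappa}(v)=1$ and $\psi_{\sigma,\kappa}(\bar v)=0$.*

*Proof.* Here $a=a_i(v)$. The slot $q$ is passable for $v$, so $u^q_C(v)\ge1/4$. The slot $q'$ is either passable for $v$ or its slot in the meeting, so $u^{q'}_{C'}(v)\ge1/8$. Thus $\chi_\sigma(v)=1$.

For type $=$, Lemma 2.4(1) gives $\phi^=_{i,a}(v)=1$. Passability gives $u^q_C(\bar v)<1/8$, so $\chi_\sigma(\bar v)=0$.

For type $<$, items 1 and 2 of Lemma 2.4 give $\phi^<_{i,a}(v)=1$ and $\phi^<_{i,a}(\bar v)=0$.

For type $>$, item 3 gives $\phi^>_{i,a}(v)=1$ and $\phi^>_{i,a}(\bar v)=0$. □

Define the charges by
$$\Lambda_e=\frac3{w_e}\sum_{\sigma,\kappa}2^{i(\sigma)}\,\nabla_e\psi_{\sigma,\kappa}.$$
Inequality (2.7) and Lemmas 2.6 and 2.7 prove (2.1).

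It remains to prove (2.2). Fix an edge $e=\{x,y\}$ and abbreviate $\gamma_i=\gamma_i(e)$. Let $Z_{j,b}$ be the indicator that $\mathcal B_{j,b}$ is bad for $x$ or for $y$. Put $\tilde\gamma_j=\sum_i4^{-|i-j|}\gamma_i$. Since $\sum_{z\in\mathbb Z}4^{-|z|}=5/3$, Lemma 2.2(4) gives
$$\tilde\gamma_j\le7\beta,\qquad\sum_j\tilde\gamma_j=O(\log n). \tag{2.8}$$

**Lemma 2.8.** *For an absolute constant $c_0$, in every outcome,*
$$\Lambda_e\le c_0(\log n+Y_e),\qquad\text{where }Y_e=\sum_{j,b}4^b\,\tilde\gamma_j\,Z_{j,b}.$$

*Proof.* Fix a type $\kappa$ and a link $(q,q')$ leaving $\mathcal B_{i,a}$. Write $\phi=\phi^\kappa_{i,a}$. Through (2.12), sums over $\sigma$ range over the segments of this link.

At a vertex $v$, only the segment with clusters $P^q(v)$ and $P^{q'}(v)$ can have $\chi_\sigma(v)\ne0$. In particular, $\sum_\sigma\chi_\sigma(y)\le1$. We claim that
$$\sum_\sigma\nabla_e\chi_\sigma\le8\,\partial_e(P^q,u^q)+8\,\partial_e(P^{q'},u^{q'})\le8\cdot2^{-i}(\gamma_i+\gamma_{i+1})\,w_e. \tag{2.9}$$
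If $x$ and $y$ share a cluster in both partitions, the left side is at most $8\max\{\nabla_eu^q,\nabla_eu^{q'}\}$. If $P^q$ separates them, it is at most $8u^q(x)+8u^q(y)$, which is $8\,\partial_e(P^q,u^q)$. The same argument applies if $P^{q'}$ separates them. The last inequality in (2.9) is Lemma 2.2(3).

To bound $\phi$, let
$$T_{i,a}=\{(j,b):\ 0\le j\le m,\ 0\le b\le A,\ b\ge a-1+|i-j|\}.$$
This set contains the indices of all blocks that occur in $H_{i,a-1}$ or $H_{i,a}$. If $a\ge1$ and $\phi(x)>0$, then $H_{i,a-1}(x)<1$, so one of these blocks is bad for $x$. Therefore
$$\phi(x)\le\mathbf 1_{a=0}+\sum_{(j,b)\in T_{i,a}}Z_{j,b}. \tag{2.10}$$

An order statistic changes by at most the largest change among its arguments. Also, $h_{j,b}(x)=h_{j,b}(y)=1$ when $Z_{j,b}=0$. Hence $\nabla_eh_{j,b}\le2^{-j}\gamma_jw_eZ_{j,b}$. Applying the same fact to the minima that define $H$ and $\phi$, we get
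$$\nabla_e\phi\le4w_e\sum_{(j,b)\in T_{i,a}}2^{-j}\gamma_jZ_{j,b}. \tag{2.11}$$

We have $\nabla_e(\chi_\sigma\phi)\le\phi(x)\nabla_e\chi_\sigma+\chi_\sigma(y)\nabla_e\phi$. So (2.9)–(2.11) give
$$\frac{2^i}{w_e}\sum_\sigma\nabla_e\psi_{\sigma,\kappa}\le8(\gamma_i+\gamma_{i+1})\mathbf 1_{a=0}+\sum_{(j,b)\in T_{i,a}}\big(8\gamma_i+8\gamma_{i+1}+4\cdot2^{i-j}\gamma_j\big)Z_{j,b}. \tag{2.12}$$

Sum (2.12) over the three types, the $O(4^a)$ links leaving $\mathcal B_{i,a}$, and all $i<m$ and $a$. The first term contributes $O(\sum_i\gamma_i)=O(\log n)$.

For the second term, fix $(j,b)$ and $i$. The heights $a$ with $(j,b)\in T_{i,a}$ satisfy $a\le b+1-|i-j|$, so the sum of $4^a$ over them is $O(4^{b-|i-j|})$. The total coefficient of $Z_{j,b}$ is therefore at most
$$O(4^b)\sum_{i<m}4^{-|i-j|}\big(\gamma_i+\gamma_{i+1}+2^{i-j}\gamma_j\big)\le O(4^b)\,\big(\tilde\gamma_j+4\tilde\gamma_j+3\gamma_j\big).$$
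Since $\gamma_j\le\tilde\gamma_j$, this is $O(4^b\tilde\gamma_j)$. □

*Proof of Theorem 2.1.* Only (2.2) remains. The indicators $Z_{j,b}$ depend on distinct blocks, so they are independent. By (2.4), $\Pr[Z_{j,b}=1]\le2e^{-4^b/32}$.

Put $\theta=1/(448\beta)$. By (2.8), the number $z=\theta4^b\tilde\gamma_j$ is at most $4^b/64$. Using $e^z-1\le ze^z$, we obtain
$$\mathbf E\,e^{zZ_{j,b}}\le1+2e^{-4^b/32}ze^z\le\exp\left(2\theta\,\tilde\gamma_j\,4^be^{-4^b/64}\right).$$
The series $\sum_{b\ge0}4^be^{-4^b/64}$ converges. Multiplying over all $(j,b)$ and using (2.8) again gives
$$\mathbf E\,e^{\theta Y_e}\le e^{c_1\theta\log n}$$
for an absolute constant $c_1$. By Lemma 2.8,
$$\mathbf E\exp\left(\frac{\Lambda_e-c_0(1+c_1)\log n}{448c_0\beta}\right)\le1.$$
This stays true if the subtracted term is increased. By Jensen's inequality, it also stays true if the denominator is increased. So (2.2) holds with $c=c_0\max\{448,1+c_1\}$. □

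*Proof of Theorem 1.1.* Let $\mathcal E$ be the event that
$$\Lambda_e\le c\log n+2c\beta\ln n\qquad\text{for all }e\in E.$$
By (2.2) and Markov's inequality, each edge violates this bound with probability at most $n^{-2}$. Since $|E|\le n^2/2$, we have $\Pr[\mathcal E]\ge1/2$. Our distribution is that of Theorem 2.1 conditioned on $\mathcal E$. Part 1 follows from (2.1) by taking the infimum over feasible flows.

For Part 2, fix $\ell$ and $D$. If $\mathrm{OPT}=0$, then $\mathrm{OBL}=0$ by Part 1. Otherwise, fix a feasible flow $f$ with $\mathrm{cost}(f)\le2\,\mathrm{OPT}$, and set
$$p_e=\frac{w_e\,\ell(f(e))}{\mathrm{cost}(f)},\qquad X=\sum_ep_e\Lambda_e.$$
The $p_e$ are nonrandom and sum to 1. By (2.1), $\mathrm{OBL}\le2X\cdot\mathrm{OPT}$. Convexity, (2.2) and $\Pr[\mathcal E]\ge1/2$ give
$$\mathbf E\left[\exp\left(\frac{X-c\log n}{c\beta}\right)\,\middle|\,\mathcal E\right]\le2.$$
By Markov's inequality, $X\le c\log n+c\beta\ln(2/\delta)$ with conditional probability at least $1-\delta$. By Jensen's inequality, $\mathbf E[X\mid\mathcal E]\le c\log n+c\beta\ln2$. Since $\beta=O(\log n)$, these are the two claims of Part 2.

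Finally, consider the running time. The number of levels is polynomial in the input size, and each level has $O(\log n)$ slots. The graphs of Lemma 2.3 have $O(\log n)$ vertices, so a random candidate can be verified by enumeration in polynomial time. The segments, routes and charges are computed directly from their definitions. In particular, $\mathcal E$ can be tested. Each resampling step succeeds with probability at least $1/2$, so the expected time is polynomial. □

## 3 Further Results

### 3.1 Excluded minors and small doubling dimension.

*Proof of Corollary 1.2.* Conroy and Filtser [7, Theorem 2] prove the following, for absolute constants $c',\varepsilon_0>0$. For every $\Delta>0$, every weighted $K_r$-minor-free graph has a random $\Delta$-bounded partition with
$$\Pr[B(v,\varepsilon\Delta)\subseteq P(v)]\ge e^{-c'\varepsilon\log r}\qquad\text{for all }v\text{ and all }0\le\varepsilon\le\varepsilon_0.$$
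Such a graph is therefore $O(\log r)$-decomposable. Graphs of treewidth or genus at most $r$ exclude a clique minor of order $O(r)$.

Gupta, Krauthgamer and Lee [13] prove that a finite metric of doubling dimension at most $\dim$ is $O(\dim)$-decomposable. In each case, apply Part 1 of Theorem 1.1. □

### 3.2 Many instances on a general graph.

The tail bound gives a range of guarantees between one instance and all instances.

**Corollary 3.1.** *Let $G$ be any connected undirected graph. Let $(\ell_1,D^{(1)}),(\ell_2,D^{(2)}),\dots$ be instances with monotone sub-additive load functions, fixed in advance but unknown to the algorithm. With probability at least $1/2$, the scheme of Theorem 1.1 has ratio*
$$O\big(\log n\cdot\min\{\log(j+1),\,\log n\}\big)$$
*on the $j$-th instance, simultaneously for all $j$.*

*Proof.* Take $\beta=16(1+\log n)$. Apply Part 2 to the $j$-th instance with $\delta=1/(4j^2)$. These failure probabilities sum to less than $1/2$. Part 1 supplies the other term of the minimum. □

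For example, on any fixed list of polylogarithmically many instances, the ratio is $O(\log n\log\log n)$ throughout the list with probability at least $1/2$.

## 4 Open Problems

We have not shown that the product $\beta\log n$ is necessary for intermediate values of $\beta$. In particular, is $\Theta(\log r\cdot\log n)$ the right ratio for $K_r$-minor-free graphs when $n$ is much larger than $r$?

Even with a single sink, our routes may separate after they have merged. They therefore do not define a universal Steiner tree or a universal tour. It would be interesting to obtain the ratio $O(\beta\log n)$ for the metric versions of those two problems.
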